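# A Constant-Factor Approximation for Placing Unit-Capacity Resources in Metric Networks under Correlated Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the placement of resources of many types in capacity-limited areas, ahead of a random demand. Rochman, Levy and Brosh solved this problem exactly when the cost of remote service does not depend on which two areas are involved. We let that cost be an arbitrary metric, possibly a different one for each type.

We assume that each resource serves one request and that the demand is given as a list of scenarios, with arbitrary correlations. For this model we give a randomized polynomial-time constant-factor approximation. It violates no capacity and loses nothing, in expectation, on convex resource costs. The best factor previously available, to our knowledge, is logarithmic. The main step is a structural theorem: for each type, a fractional placement has a laminar family such that *every* unbiased rounding step respecting that family preserves the expected service cost up to a constant. The constant is very large, and we do not optimize it.

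## I. Introduction

A geo-distributed service must decide where to put its servers before it knows its demand. Once the demand appears, each request is matched to a server. Requests compete for nearby servers, and server types compete for room in the datacenters.

Rochman, Levy and Brosh [1], [2] reduced this problem to min-cost flow for arbitrary demand distributions. In their model a request is served locally, served remotely, or lost. Their closed-form cost formula depends on all remote areas being equally far away. In a real network they are not. With general distances the formula is unavailable, and correlations between areas affect the cost in a much more complicated way.

We show that the flow approach survives, up to a constant factor, on every metric network.

### A. Scope of the Model, Contributions and Structure of the Paper

Our model (Section III) keeps the multiple types, hard area capacities and semi-separable resource costs of [1]. It has three restrictions: each resource serves one request, as in the basic model of [1]; the terms of the resource cost are convex and nonnegative; and the scenarios are listed explicitly.

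The main result is a **constant-factor approximation** for this model (Theorem 3.1). The problem contains metric $k$-median, which is APX-hard [3], so a constant is the best possible order unless P = NP.

It does not suffice to find one good rounding for each type, because the shared capacities dictate how the roundings are correlated. Our **laminar rounding theorem** (Section IV) tolerates any such correlation. It therefore also handles polymatroid constraints across types.

The proof sorts the scenarios, at each point, by their distance to unused supply. A scenario with no unused supply nearby shows how to round that region cheaply. Section V combines such scenarios into a sequence of levels. Section VI builds the laminar family, using the levels to skip long ranges of distance scales. Section VII bounds its cost. The proofs for Section V are in the appendix.

## II. Related Work

Constant factors are known in two related settings.

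* If a resource can serve any number of requests, the problem is *data placement*. Baev, Rajaraman and Swamy [4] gave a factor of 10, Swamy [5] gave 8, and Etesami [6] gave $1+2e$. Data placement is the case of our model in which each type has a single random request.
* Caragiannis et al. [7] consider one type, no area capacities, and exactly as many independent requests as servers. They show that a sampled demand is a 2-approximate placement. Their triangle-inequality argument needs supply and demand to be equal.

Epstein and Ma [8] approximate inventory placement for reward maximization, which gives no ratio for cost. Govindarajan, Sinha and Uichanco [9] approximate general fulfillment costs by nested ones, as a heuristic. Random tree embeddings [10], followed by min-cost flow, give a factor $O(\log k)$ for our problem on $k$ areas. For the related capacitated $k$-median problem, Dai and Li [11] obtain constant factors with $(1+\epsilon)$ violations.

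We borrow several techniques:

* dependent rounding [12], its laminar form [13], and rounding one bit at a time [14];
* the random labelling of Kleinberg and Tardos [15];
* greedy clustering by priority [16], and cutting at a random depth [17];
* geometrically weighted layers [18].

Our use of scenarios as candidate solutions is a local version of the idea in [7].

## III. The model and the problem

There are $k$ **areas** and $m$ **types**. A **placement** $L=\{L_i^j\}$ puts $L_i^j$ resources of type $i$ in area $j$. Write $L^j=\sum_iL_i^j$ and $L_i=\sum_jL_i^j$. A placement is **feasible** if $L^j\le s^j$ and $L_i\le s_i$ for given integers $s^j,s_i$.

Type $i$ has a metric $c_i$ on the areas and a penalty $C_i^{unsat}>0$. Its demand is a random nonnegative integer vector, given by a list of scenarios and their probabilities. A resource serves at most one request of its type, at a cost equal to their distance. An unserved request pays the penalty. The **service cost** $C_s(L)$ is the expected cost of an optimal assignment, summed over the types.

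The **resource cost** is
$$C_r(L)=\sum_{i,j}\zeta_i^j(L_i^j)+\sum_i\zeta_i(L_i)+\sum_j\zeta^j(L^j),$$
where the functions $\zeta$ are nonnegative, convex, and given by tables.

**Theorem 3.1.** There are an absolute constant $\alpha$ and a randomized polynomial-time algorithm that, for every instance of this model, returns a feasible placement $L$ with
$$E[C_r(L)+C_s(L)]\le C_r(L^*)+\alpha\, C_s(L^*)$$
for every feasible placement $L^*$.

## IV. Reduction to a flow problem

Fix a type and truncate its metric at the penalty. Add a point at that distance from every area, holding a fixed integer supply larger than any total demand. Call the resulting metric space $(V,c)$.

Write $x(S)=\sum_{v\in S}x(v)$. For $x(V)\le0$, let $F(x)$ be the least cost of shipping $x^+$ into $x^-$. Serving demand $d$ from supply $y$ then costs $F(d-y)$. The function $F$ is non-decreasing, and adding the divergence of a flow to $x$ changes $F(x)$ by at most the cost of that flow.

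**Definition 1.** Let $\mathcal L$ be a laminar family containing $V$ and all singletons. An **$(\mathcal L,q)$-rounding** of $y$ is a random vector $Y$, independent of the demand, with $EY=y$, such that for each $S\in\mathcal L$ the value $Y(S)$ is $y(S)$ rounded up or down to a multiple of $q$.

**Theorem 4.1 (Laminar rounding).** Let $(V,c)$ be a finite metric space and $y\ge0$. Let $d$ be a random nonnegative integer vector, given by a list of scenarios, with $d(V)\le y(V)-1$. Put $\Phi=E\,F(d-y)$. Assume one of the following:

* **Case I:** $q=1/8$.
* **Case II:** $q\in\{1/4,1/2,1\}$, and every entry of $y$ is a multiple of $q/2$.

Then a randomized polynomial-time algorithm finds a laminar family $\mathcal L$ with
$$E_{\mathcal L}\ \sup_Y\ E_{Y,d}\,F(d-Y)=O(\Phi),$$
where $Y$ ranges over all $(\mathcal L,q)$-roundings of $y$.

*Proof of Theorem 3.1:* Interpolate each $\zeta$ linearly between integers. Minimize $C_r+\alpha C_s$ over fractional feasible placements, which is a linear program. Then round four times, with $q=1/8,1/4,1/2,1$.

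In each step, compute a family $\mathcal L_i$ for every type. Treat each added point as an extra area. Build a network with arcs from the source to each area $j$, from $j$ to the singleton $\{j\}$ of each $\mathcal L_i$, from each laminar set to its parent, and from each root to the sink. The current placement is a flow in this network.

By flow integrality, this flow is an efficiently computable convex combination of flows in which every arc value is rounded up or down to a multiple of $q$. Sample one of them. Each type undergoes an $(\mathcal L_i,q)$-rounding, so $E\,C_s$ grows by at most a constant factor. Let $\alpha$ be the fourth power of that factor.

Throughout, each of $L_i^j,L_i,L^j$ keeps its expectation and stays between its original floor and ceiling. Hence the result is feasible and $E\,C_r$ is unchanged. ■

**Corollary 4.2.** Theorem 3.1 also holds if the area capacities and the terms $\zeta^j$ are replaced by a constraint $L\in\mathcal P$, where $\mathcal P$ is an integral polymatroid on the pairs $(i,j)$, given by a rank oracle.

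*Proof:* Integer bounds on a laminar family define an integral generalized polymatroid. Its intersection with the integral polymatroid $\mathcal P/q$ is an integral polytope [19]. A point of this polytope can be written as a convex combination of vertices in polynomial time [20]. Use this in place of the flow decomposition. ■

The rest of the paper proves Theorem 4.1. Types and areas no longer appear, and we reuse their indices. If $\Phi=0$, then $d\le\lfloor y\rfloor\le Y$ always. So assume $\Phi>0$.

## V. Slack, certificates and levels

Balls $B(v,r)$ are closed, $\|a\|$ is the distance from $a$ to $q\mathbb Z$, and $\lesssim$ hides an absolute constant. Put $D=y-Y$. Set $(\eta,\theta)=(q,4q)$ in Case I and $(\eta,\theta)=(q/2,q/2)$ in Case II. In both cases $\theta\le1/2$, and $|D(S)|\le\eta$ for all $S\in\mathcal L$.

For each scenario fix an optimal assignment of $d$ to $y$. Its unused supply $\sigma_d\ge0$ is the **slack**. In Case II we choose the assignment so that $\sigma_d$ has entries in $\theta\mathbb Z$. We have
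$$F(d-Y)\le F(d-y)+F(D-\sigma_d).\tag{1}$$
The **depth** $R_d(v)$ is the least $R$ with $\sigma_d(B(v,R))\ge\theta$. It is 1-Lipschitz in $v$.

### A. Certificates

**Definition 2.** Let $\rho\ge0$ be 1-Lipschitz on $V$. A **$\rho$-certificate** for $x$ modulo $\mu$ consists of a flow $g$ and an error vector $e$ with $x-\operatorname{div}g-e\in\mu\mathbb Z^V$. Its cost at $v$ is
$$\beta(v)=\rho(v)|e(v)|+\sum_{v'}c(v,v')|g(v,v')|.$$

The modulus is 1 unless stated otherwise. Certificates can be added and subtracted, and a certificate modulo 1 is also one modulo $q$. The assignment of $d$ is an error-free certificate for $y-\sigma_d$. Its cost $\kappa_d$ satisfies $E\kappa_d(V)=2\Phi$.

**Lemma 5.1 (Cutting).** Given a $\rho$-certificate and weights $W\ge0$, one can compute another for the same vector with $\langle W,\beta'\rangle\lesssim\langle W,\beta\rangle$. Its flow is supported on a forest within the old support. Every component $P$ of this forest, called a **part**, satisfies $P\subseteq B(v,\rho(v)/2)$ for all $v\in P$.

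**Lemma 5.2 (Comparison).** Let $u,\sigma\ge0$. Let $P$ be a part of such a certificate for $u-\sigma$ modulo 1, with $u(P)\le1/2$. Then one can drop some $0\le u'\le u$ on $P$ and ship $u-u'$ into $\sigma$ within $P$, so that the shipping cost plus $\langle\rho,u'\rangle$ is $\lesssim\beta'(P)$.

**Lemma 5.3 (Gluing).** Let vectors $x_a$ have $\rho$-certificates of costs $\beta_a$. Suppose that random labels $a(v)$ satisfy
$$\Pr[a(v)=a]\le\omega_a(v),\qquad \rho(v)\Pr[a(v)=a\ne a(v')]\le\omega_a(v)\,c(v,v').$$
Then $v\mapsto x_{a(v)}(v)$ has a $\rho$-certificate with $E\beta(v)\lesssim\sum_a\omega_a(v)\beta_a(v)$, whose flow joins only points with equal labels.

### B. The levels

Put $A=10^4$, $\Lambda=10^7$ and $\ell_i=\ell_0\Lambda^i$. Choose $\ell_0>0$ so that $|V|\ell_0\le\Phi$ and $\ell_{10}$ is below every positive distance.

**Theorem 5.4.** For every constant $Q\ge1$, a randomized polynomial-time algorithm finds 1-Lipschitz functions $0=r_0\le\dots\le r_T=\max_dR_d$, nonnegative vectors $u_0=0,u_1,\dots,u_T$, numbers $1=p_0\ge\dots\ge p_T=0$, and numbers $b_t$ with $b_1\ge|V|\ell_0$, which satisfy (P1)–(P5) below. Here $r_{T+1}=\infty$, $u_{T+1}=0$ and
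$$\tau_i(v)=\min\{t:r_t(v)>\ell_i\}.$$

* **(P1)** $\Pr[R_d(v)>r_t(v)]\le p_t$.
* **(P2)** The algorithm finds an $r_t$-certificate for $y-u_t$ of total cost at most $b_t$. Also $\langle r_{t-1},|u_t-u_{t-1}|\rangle\le b_t$.
* **(P3)** $u_t(B(v,r_t(v)/2A))\le\theta$. If $r_{t-1}(v)<r_t(v)/2A$, then $u_t(\{x:r_{t-1}(v)<c(v,x)<r_t(v)\})<q$. In Case II all $u_t$ vanish.
* **(P4)** The quantity $\Psi=\Phi+\sum_{t\le T}p_{t-1}\sum_{s\le t}Q^{t-s}b_s$ has expectation $O(\Phi)$.
* **(P5)** Each $\sigma_d$ can be moved, at average cost $\lesssim\Psi$, to a vector $\sigma_d^*\ge0$ with $\sigma_d^*(B(v,2R_d(v)))\ge\theta$ for all $v$, and
$$E_d\sum_v\ \sum_{i\ge0:\ \ell_i<R_d(v)}\ell_i\big(u_{\tau_i(v)}(v)-\sigma_d^*(v)\big)^+\lesssim\Psi.$$

Informally, $u_t$ is the slack shared by the scenarios of depth about $r_t$, and the remaining supply is cheap to round. It remains to construct $\mathcal L$ with $E\,F(D-\sigma_d^*)\lesssim\Psi$.

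## VI. The clustering algorithm

### A. The rounds

A point $v$ **spans** $[a,b]$ if $\tau_a(v)=\tau_b(v)\le T$. It is **quiet** in round $i$ if it spans $[i+1,i+2]$.

The algorithm maintains a partition of $V$ into **clusters**, each awake or asleep. It starts with awake singletons, where $\{v\}$ has level $\tau_0(v)$. Every cluster ever formed belongs to $\mathcal L$. In round $i$, the **core** of a point $z$ is the union of the clusters that meet $B(z,\ell_i/100)$. A cluster is **active** if it contains a point that is not quiet. Ties are broken by a fixed order.

Round $i\ge1$ has three steps.

**1) Families.** Scan the points that span $[i-1,i+6]$. Such a point $h$ becomes a **host** of level $t=\tau_i(h)$, unless a host of level $t$ already exists within distance $\ell_i$. Merge the core of each new host. It is the first member of that host's **family**.

A host of level $t$ is **recruiting** while $r_t(h)>\ell_{i+6}$. Every other awake cluster within distance $20\ell_i$ of a recruiting host joins the family of one such host as a **guest**. Guests are not merged. A new member $X$, core or guest, falls asleep, and we put $\ell(X)=\ell_i$.

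**2) Cells.** Scan $V$ in non-increasing order of $\tau_{i-1}$. A point becomes a **center** unless an earlier center is within $\ell_i/10$. The center *of a cluster* is the first center within $\ell_i/10$ of the cluster's first point in the scan.

* In Case I, first merge the core of each center that is within $\ell_i$ of a non-quiet point. Then merge the active clusters whose center is $z$ into the **cell** of $z$. These clusters are its **sponsors**.
* In Case II, the sponsors of $z$ are the active clusters $X$ with center $z$ and $y(X)\notin q\mathbb Z$. Only centers that have a sponsor are used. The cell of a used center consists of its core and those of its sponsors that lie in no used core.

The cell of $z$ has level $\tau_{i-1}(z)$.

**3) Pieces.** Subsection B groups the families of level $t$ into **pieces** of level $t$. A piece has a root host $h$, and all its hosts lie within $r_t(h)/\Lambda^{10}$ of $h$. It is merged into one awake cluster in the round $i$ with $\ell_{i+4}<r_t(h)\le\ell_{i+5}$. Thus its hosts recruit at least until round $i-3$, and not after round $i-1$.

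We stop after the first round with $\ell_{i-1}>\operatorname{diam}V$, and add $V$ to $\mathcal L$. The initial singletons, the cells and the pieces are called **atoms**. An atom $S$ formed in round $i$ has $\ell(S)=\ell_i$, with the singletons counted in round 0.

**Claim 6.1.**

1. If the family of a host $h$ of level $t$ is asleep during round $i$, then $\tau_{i+1}=\tau_{i+2}=t$ on $B(h,\ell_{i+1}/2)$.
2. The cores merged in a round are disjoint and consist of awake clusters. After round $i$, all clusters have diameter at most $\ell_i/2$.
3. An atom of round $i$ has level at most $\tau_i(v)$ at each of its points, with equality for a piece. A cell has level at least $\tau_{i-1}(v)$ at each point of its sponsors.
4. If $v$ spans $[i-1,i+7]$, then every cluster within $\ell_i$ of $v$ is asleep after round $i$.
5. Every point that is awake after round $i$ lies in an atom of some round $\ge i-8$. In Case II this is asserted only for clusters $X$ with $y(X)\notin q\mathbb Z$.

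*Proof:* We use induction on $i$. In 1) we have $r_{t-1}(h)\le\ell_{i-1}$ and $r_t(h)>\ell_{i+4}/2$, and both functions are 1-Lipschitz.

A member $X$ lies within $21\ell(X)$ of its host. By 1), no sleeping cluster is active or meets a core used in Step 2. If one met the core of a new host, its own host would have the same level and lie within $\ell_i$ of the new one, which is excluded. The separation of hosts and of centers makes the cores disjoint. A cell lies within $\ell_i/8$ of its center, and a piece within $22\ell_{i-1}$ of its root. This gives 2), and together with the scanning order it gives 3).

In 4), a host of the level of $v$ lies within $\ell_i$ of $v$, and it is recruiting. All families near $v$ have that level, and they are not yet due to wake.

If 5) failed at $v$, then $v$ would be awake and quiet in rounds $i-8,\dots,i$. It would span $[i-7,i+2]$, contradicting 4) for round $i-6$. ■

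### B. Choosing the pieces

We choose the pieces in increasing order of level. To find the families of level $t$, run the rounds with each family of level $\ge t$ as its own piece.

Later choices do not change these families. Hosts and centers depend only on the functions $r_s$. A cluster after round $j$ depends, beyond this, only on pieces already merged within distance $100\ell_j$. A piece of level $\ge t$ merged by round $j$ has $r_t\le2\ell_{j+5}$, so it is far from every host of level $t$ that is still recruiting. For the same reason, the families of one level are disjoint.

To **gather** a set $S$ at level $t$ means to find a flow that turns $(y-u_t)1_S$, modulo $q$, into a vector supported on one point of $S$. The residue there has size
$$\varepsilon_t(S)=\|y(S)-u_t(S)\|.$$

Gather each family of level $t$ at its host, by the flows described in Claim 7.1 below. Combined with (P2), this gives a certificate modulo $q$ for the gathered vector. Apply Lemma 5.1 to it, with $\rho=r_t/\Lambda^{10}$ and $W=1$. The families whose hosts lie in one part form a piece.

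By its last recruiting round, a host $h$ has put all of $B(h,r_t(h)/\Lambda^7)$ into families of level $t$. So on a part that contains a host, the gathered vector is supported on hosts. For a piece $P$, define
$$b(P)=(\text{cost of the certificate on its part})+\sum_{\text{members }X\subseteq P}\ell(X)\,\varepsilon_t(X).$$

### C. The laminar sets inside a piece

Let $P$ have level $t$ and be merged in round $i$. By (P3) at the host, the guests of one family carry less than $q$ of $u_t$ in total.

A guest $X$ is **loose** if $(y(X)\bmod q)\le2u_t(X)$, and **attached** otherwise. An attached guest satisfies
$$u_t(X)\le\varepsilon_t(X),\qquad E|D(X)|\le2\|y(X)\|\le4\varepsilon_t(X).\tag{2}$$

In each family, list the core $X_0$ and the attached guests $X_1,\dots,X_n$ in the order in which they fell asleep. Add all prefixes $G_k=X_0\cup\dots\cup X_k$ to $\mathcal L$. The last prefix is the family's **group** $G$, and we put $\ell(G)=\ell(X_0)$.

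The groups and loose guests are the **nodes** of $P$. Join each node $N$ to its host by a pendant edge of length $22\ell(N)$. Let $F^*$ be the shipping cost between nodes in this metric, when demand may also be discarded at price $\ell_i$. Put $f(N)=u_t(N)\bmod q$.

**Claim 6.2.** One can compute a laminar family on the nodes of $P$ such that every rounding respecting it has $E\,F^*(D-f)\lesssim b(P)$.

*Proof:* Put $x=y-f$. Extend the certificate along the pendant edges, and represent its errors as flows to a ground vertex at distance $\ell_i$. Away from the ground, $x$ is now congruent modulo $q$ to the divergence of a flow $g$ of cost $\lesssim b(P)$. Cancel cycles and root the resulting forest at the ground. Components without the ground are rooted arbitrarily.

Round $x$ without bias to $\bar x\in(q\mathbb Z)^{\text{nodes}}$, respecting all subtrees. The flow that realizes $x-\bar x$ on the edge above a subtree $S$ has expected size at most $2\|x(S)\|$. This is at most twice the size of $g$ on that edge. So a min-cost flow computation finds $\bar x$ for which both $F^*(x-\bar x)$ and $F^*(\bar x-x)$ are $\lesssim b(P)$. Since $y\ge x$, also $F^*(\bar x-y)\lesssim b(P)$.

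Take a basic optimal flow for $F^*(\bar x-y)$, with discarded demand and unused supply as arcs to and from the ground. Its support is a forest, which we root as before. Its subtrees form the required family.

The edge above a subtree $S$ carries $(\bar x-y)(S)$. Because $\bar x(S)\in q\mathbb Z$, replacing $y$ by $Y$ never reverses this flow, and a zero value stays zero. The expected cost is therefore unchanged. Finally, $F^*(x-Y)\le F^*(x-\bar x)+F^*(\bar x-Y)$. ■

Adding these sets completes $\mathcal L$. There are polynomially many levels and rounds, so the construction takes polynomial time.

## VII. The cost of the rounding

Rounds up to 10 contribute $O(|V|\ell_0)$ to each estimate below, so we ignore boundary effects in the round index.

### A. Residues

The level of a point is that of the latest atom or family containing it. In Case I it never decreases, by Claim 6.1. Say that $v$ **passes** $s$ in round $i$ if its level rises from below $s$ to at least $s$ in that round. The **mass** of this pass is $|u_s(v)-u_{s-1}(v)|$. Parts 3) and 5) of Claim 6.1 give $r_{s-1}(v)>\ell_{i-10}$. So by (P2), for $s\le T$,
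$$\sum_{\text{passes of }s}\ell_{\text{round}}\cdot\text{mass}\lesssim b_s.\tag{3}$$
In Case II all masses vanish.

Let $E_t=\sum\ell(S)\varepsilon_t(S)$ over the atoms of level $t$, and $W_t=\sum b(P)$ over the pieces of level $t$.

**Claim 7.1.** There is an absolute constant $Q$ such that $E_t+W_t\lesssim\sum_{s\le t}Q^{t-s}b_s$ for all $t\le T$.

We use this $Q$ in Theorem 5.4.

*Proof:* Give each singleton and each piece a *tag*, located at one of its points, with that atom's level and with mass equal to its residue. When $v$ passes $s$ on entering a cell, give the cell a tag at $v$ with level $s$ and the mass of the pass. A cell also inherits the tags of the latest atoms in its sponsors.

The residue of a cell is at most the total mass of its tags. In Case I this is the triangle inequality. In Case II the residue is at most $q/2$, which is the residue of any sponsor.

The *value* of a tag created in round $j$ is $\ell_j$ times its mass. Singleton tags have total value at most $b_1$. The other tags of level $s$ have total value $\lesssim b_s+W_s$. This follows from (3), and from the fact that the residue of a piece is at most the error on its part.

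Suppose that a tag at $v$, of level $s$ and round $j$, is carried by a cell of round $i$ and level $t\le T$. Then $t\ge s$. A carrier formed in round $j'$ is within $\ell_{j'}/2$ of $v$, so $t\ge\tau_{i-2}(v)$. The carriers stayed awake, so $v$ spans no interval $[j'-1,j'+7]$ with $j<j'\le i$. Since $\tau_j(v)\ge s$, it follows that $i-j\le8(t-s)+10$. At most one cell per round carries a given tag, and hence
$$E_t\lesssim\sum_{s\le t}\Lambda^{8(t-s)}(b_s+W_s).\tag{4}$$

We gather recursively. For a cell or member of round $i$, gather its latest atoms. Then move their residues, and the changes in $u$, to one point, over distance at most $\ell_i$. By Claim 6.1(5), an atom $S$ with nonzero residue has $\ell_i\lesssim\ell(S)$ here. For a family, move the members' residues to the host. For a piece, also apply its certificate and move the errors to the root, at cost $\lesssim b(P)$.

The atoms inside a family of level $t$ have level at most $t$. As observed in Section VI-B, no piece of level $t$ has been merged near such a family. So these atoms include no such piece and carry no tag from one. Thus $W_t$ does not enter the cost of gathering the families of level $t$. Lemma 5.1 now gives
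$$W_t\lesssim\sum_{s\le t}\Lambda^{8(t-s)}b_s+\sum_{s<t}\Lambda^{8(t-s)}W_s.$$
The claim follows from this and (4) by induction. ■

### B. Moving the slack

Fix a scenario $d$. A center of round $i$, or a host created in round $i$, is **rich** if its depth is at most $\ell_{i-1}$, and **poor** otherwise. We use the same words for its cell or family. By (P1), one of level $t$ is poor with probability at most $p_{t-1}$.

For the analysis we maintain a slack vector $\sigma$, initially $\sigma_d^*$. It does not depend on $Y$, and in Case II it never changes.

In round $i$, each cluster $S$ has a **load** $a(S)$:

* If $S$ is awake, $a(S)=\sum_{v\in S}\min\{u_t(v):\operatorname{level}(v)\le t\le\tau_{i+2}(v)\}$.
* If $S$ is in a poor family of level $t$, $a(S)=u_t(S)$.
* In a rich family of level $t$, guests have load 0. The load of the core is the $u_t$-mass of the whole current family.

The **quota** of $S$ is $\min(q,a(S))$, and its **shortfall** is $(\text{quota}-\sigma(S))^+$. Shortfall is subadditive when loads and slacks are added.

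In Case I there are two kinds of transfer.

*Reservation.* In Step 2, after the cores are merged, each rich cell takes $q$ units of slack from the core of its center.

*Clearing.* At the end of round $i$, choose a maximal set of points $z$ of depth at most $\ell_i$ that are pairwise more than $10\ell_i$ apart. Assign each cluster containing a point of depth at most $\ell_i$ to such a $z$ within $10\ell_i$ of that point. Fill its shortfall from the clusters that meet $B(z,3\ell_i)$, taking only slack above their quotas.

Let $\Delta_i$ be the total shortfall just before this clearing.

**Claim 7.2.**

1. The core of a rich center or host has slack at least $\theta$ when it is formed, and all transfers are feasible.
2. The core of a rich host loses less than $q$ while the host is recruiting. Rich families never have a shortfall.
3. $\sum_i\ell_iE\Delta_i\lesssim\Psi$.

*Proof:* 1) In round $i$, a reservation moves slack by at most $\ell_i/2$ and a clearing by at most $15\ell_i$. So (P5) gives the statement on cores. It also shows that the donors of each $z$ hold slack at least $\theta$. Different points $z$ have different donors.

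Put $t=\tau_{i+1}(z)$. Every sleeping family near $z$ has level $t$, and every awake point $v$ near $z$ has $\operatorname{level}(v)\le t\le\tau_{i+2}(v)$. Hence the quotas of the donors and recipients of $z$ sum to at most $u_t(B(z,40\ell_i))$. This is at most $\theta$ by (P3), so the clearing is feasible.

2) We use induction over the rounds. While $h$ is recruiting, any cluster that draws from its core is asleep at the same level $t$, and so belongs to a poor family. Such a member $X$ receives at most $u_t(X)$ during its whole sleep. These members lie in the annulus of (P3) around $h$, so together they take less than $q$. The load of a rich core rises only while its host is recruiting, and in Case I the core then has slack at least $3q$.

3) Let $I_i$ be the total mass of the passes in round $i$ into poor cells and poor families. By (3), $\sum_i\ell_iEI_i\lesssim\sum_sp_{s-1}b_s$.

These passes are the only source of new shortfall, and they add at most $I_i$. Indeed, rich families have no shortfall, and both sides of a reservation end with slack at least $q$.

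The shortfall left after round $i-1$ is in clusters whose points all have depth above $\ell_{i-1}$. Up to the end of round $i-2$, these points took part in no transfer and belonged to no rich family. At that time each contributed at most $u_{\tau_{i-1}(v)}(v)$ to its cluster's load. Therefore
$$\Delta_i\le I_i+I_{i-1}+\sum_{v:\ R_d(v)>\ell_{i-1}}\big(u_{\tau_{i-1}(v)}(v)-\sigma_d^*(v)\big)^+.$$
Now apply (P5). ■

### C. Unserved demand

Define $\operatorname{net}(S)=D(S)-\sigma(S)$.

**Claim 7.3.** $\sum_{\text{atoms }S}\ell(S)\,E\operatorname{net}(S)^+\lesssim\Psi$, where each atom is evaluated when it is formed.

*Proof:* For every cluster $S$ and level $t$,
$$E_Y\operatorname{net}(S)^+\le\big(\min(q,u_t(S))-\sigma(S)\big)^++\varepsilon_t(S).\tag{5}$$
If $u_t(S)\ge q$, this follows from $D(S)\le q$. Otherwise it suffices to show $E(D(S)-u_t(S))^+\le\varepsilon_t(S)$. Write $y(S)-u_t(S)=a+\epsilon$ with $a\in q\mathbb Z$ and $|\epsilon|=\varepsilon_t(S)$. If $\epsilon\ge0$, then $Y(S)\ge a$, which gives the bound. If $\epsilon<0$, use $E(a-Y(S))^+=(a-y(S))^+\le|\epsilon|$.

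A rich cell has slack at least $\eta$, so its net is not positive. A cell of round $i$ and level $t$ is poor with probability at most $p_{t-1}$. Claim 7.1 therefore bounds the contribution of the last term of (5).

For the first term, look back to the end of round $i-3$. All levels used in the loads inside $S$ were then at most $\tau_{i-1}(v)\le t$. So $u_t(S)$ is at most the sum of those loads plus the masses of the passes in $S$ during rounds $i-2,i-1,i$. These passes have $s\le t$, and (3) bounds their contribution.

Measured against the old loads, the cells of round $i$ have total shortfall at most $\Delta_{i-3}+\Delta_{i-2}+\Delta_{i-1}$. This is because a reservation leaves at least $q$ behind, and the clearing of round $j$ removes at most $\Delta_j$. Claim 7.2 bounds this contribution.

For the pieces of round $i$, the first terms of (5) sum to at most $\Delta_{i-1}$. A piece of level $t$ has no rich host with probability at most $p_{t-1}$. If it has one, its net is at most what that host's core lost in rounds $i-2$ and $i-1$. ■

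### D. Routing

*Proof of Theorem 4.1:* Fix $d$ and $Y$. We ship $D-\sigma_d^*$ by following the algorithm. After each step, what remains for a cluster $S$ is demand $\operatorname{net}(S)^+$ or spare supply $\operatorname{net}(S)^-$. It lies within $O(\ell_i)$ of $S$ in round $i$, and within $O(\ell(S))$ if $S$ is asleep.

Let $N_i$ be the total demand of the awake clusters at the start of round $i$. When cores or cells are merged, we match demand to spare supply arbitrarily, at cost $\lesssim\ell_iN_i$. A reservation only hands spare supply to a nearby cell. A clearing costs $\lesssim\ell_i\Delta_i$.

Only clearings create new demand. By Claim 6.1(5), $N_i$ is at most the demand at formation of the atoms of the last nine rounds, plus the amounts cleared in those rounds. (In Case II, a cluster with $y(S)\in q\mathbb Z$ has no demand.) So Claims 7.2 and 7.3 give
$$\sum_i\ell_i\,E(N_i+\Delta_i)\lesssim\Psi.\tag{6}$$

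It remains to merge a piece $P$ of level $t$ in round $i$.

*Loans.* Lend slack to raise each member of a poor family to its quota. Also lend each rich core what it lost in rounds $i-2$ and $i-1$. Each loan is balanced by an equal demand, which we set aside. The loans of this round total $\lesssim\Delta_{i-2}+\Delta_{i-1}$. A rich core now has slack at least $\eta+2q$ in Case I, and at least $\eta$ in Case II.

*Shipments.* Fix an optimal solution of $F^*(D-f)$, chosen independently of $d$. Carry out only the shipments and discards that leave poor families. Let $\pi(N)$ be the amount shipped to node $N$. Each shipment is used with probability at most $p_{t-1}$, so
$$\pi(N)\le(f-D)^+(N),\qquad E_d\,\pi(N)\le p_{t-1}(f-D)^+(N).$$
By Claim 6.2, the expected cost, including $\sum_N\ell(N)\pi(N)$, is $\lesssim p_{t-1}b(P)$. We check that every family can do its part.

*Poor families.* A loose guest already has net at most $D(X)-f(X)$. Raise the net of each attached guest to $D(X)-u_t(X)$, by ignoring supply or adding dummy demand, and move that net to the core. The core then has net at most $D(G)-f(G)$, as the shipments require. By (2), the expected cost over all families of $P$ is $\lesssim p_{t-1}b(P)$.

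*Rich families.* A loose guest $X$ sends to the core its own demand and the part of $\pi(X)$ that it cannot serve. This amount is at most $\max(D(X),u_t(X))\le2u_t(X)$. So the core receives at most $2q$ in Case I and nothing in Case II, and its net stays at most $D(X_0)-\eta$.

We next spread $\pi(G)$ over the group. Put
$$h_k=(f(G)-D(G_k))^+,\qquad \lambda=\pi(G)/h_n,\qquad a_k=\lambda\min_{k'\ge k}h_{k'},$$
with $\lambda=0$ if $h_n=0$. Leave $a_0$ at the core, and send $a_k-a_{k-1}\le\lambda|D(X_k)|$ to $X_k$. Since $E_d\lambda\le p_{t-1}$, (2) bounds the expected cost by $O(p_{t-1}b(P))$.

Every prefix now has net at most $D(G_k)-\eta+h_k\le0$, because $f(G)\le\eta$ and $D(G_k)\le\eta$. So for $k=0,1,\dots,n$ in turn, the demand at $X_k$ can be served inside $G_k$, at cost $O(\ell(X_k))$ per unit.

*Completion.* Only the discarded demand and the loans remain. Match them to any spare supply of $P$, as far as it lasts, at cost $O(\ell_i)$ per unit.

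The only cost not yet counted is $O(\ell(X)\operatorname{net}(X)^+)$ for each member $X$ of a rich family. That demand was either present when $X$ fell asleep or created by a later clearing, so (6) covers it. The remaining costs of all pieces total $\lesssim\Psi+\sum_tp_{t-1}W_t\lesssim\Psi$.

At the end, either $V$ is a single cluster, or all clusters have $D(S)=0$. No demand is left in either case. Hence $E\,F(D-\sigma_d^*)\lesssim\Psi$ for every $(\mathcal L,q)$-rounding. The theorem follows from (1), (P4) and (P5). ■

## VIII. Concluding Remarks

For unit-capacity resources, placement on an arbitrary metric network reduces to flow rounding at a constant loss, whatever the correlations in the demand. Our constant is far too large for practice, and a small one would be valuable. We also do not treat resources that serve $B_i>1$ requests, which the full model of [1] allows. On metric networks that case contains uniform capacitated $k$-median.

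## Appendix

### Proof of claims

*Proof of Lemma 5.1:* Cancel cycles without increasing $\langle W,\beta\rangle$. To *cut* an edge means to move its flow into the errors at its ends. Give the edge $vv'$ the length $\lambda=c(v,v')/\min(\rho(v),\rho(v'))$.

Cut all edges with $\lambda\ge1/10$. Both ends of such an edge have $\rho\le11c(v,v')$, so $\beta$ grows by at most a constant factor. Root the remaining trees and cut them at the $\lambda$-depths $\xi+\mathbb Z/10$, for a uniformly random $\xi$. An edge is cut with probability $10\lambda$, so the expected cost again grows by a constant factor. Keep the best offset.

Each part has $\lambda$-depth at most $1/10$ below its top vertex. Along such a path $\rho$ changes by a factor of at most $e^{1/10}$, which gives the bound on the size of a part. ■

*Proof of Lemma 5.2:* Let dropping cost $\bar\rho=\max_P\rho$ per unit. By duality, the least total cost is the maximum of $\langle\varphi,u-\sigma\rangle$ over 1-Lipschitz functions $\varphi:P\to[0,\bar\rho]$.

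For $S\subseteq P$ we have $(u-\sigma)(S)\le1/2$. So this number is at most its distance to $\mathbb Z$. That distance is at most the total flow across the boundary of $S$ plus $|e|(S)$. Integrate over the superlevel sets of $\varphi$, and use $\bar\rho\le2\rho$ on $P$. ■

*Proof of Lemma 5.3:* On an edge whose ends both have label $a$, keep the flow of certificate $a$. At a point of label $a$, keep the error of certificate $a$, and add to it that certificate's flow on all edges to other labels. The first hypothesis bounds the expected cost of what is kept. The second bounds the expected cost of the added errors. ■

### Construction of the levels

*Proof of Theorem 5.4:* Let $K\ge2Q^6$ be a large constant. Below, $C$ and the constants hidden by $\lesssim$ do not depend on $K$.

Put $\Pi_v(a)=\Pr[R_d(v)>a]$. We first use coarse levels $j$, and refine them in the last step. Let $r_0=0$, and for $j\ge1$ let $r_j(v)$ be the least $a\ge0$ with $\Pi_v(a)\le K^{-j}$. These functions are 1-Lipschitz. The last level is the first $j$ for which $K^{-j}$ is below every scenario probability. For $a<r_j(v)$,
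$$\Pi_v(a)>K^{-j},\qquad\Pr[a<R_d(v)\le r_{j+1}(v)]\ge\Pi_v(a)/2.\tag{7}$$
Call $w\ge0$ **$\rho$-sparse** if $w(B(v,\rho(v)))\le\theta$ for all $v$.

**Step 1: one level at a time.** We find $(r_j/A)$-sparse vectors $\hat u_j$, and $r_j$-certificates for $y-\hat u_j$ of costs $\hat b_j$, such that $E\sum_jK^{-j}\hat b_j\lesssim K\Phi$.

Fix $j$. Where $r_j=0$, errors are free and we use the value 0, so we consider only points with $r_j>0$. Put $\rho_n=r_j/A^{n+1}$. For $n=N,\dots,0$ we build a $\rho_n$-sparse vector $w_n$, and a $\rho_n$-certificate for $y-w_n$ of cost $\beta_n$. We then take $\hat u_j=w_0$. Define
$$\gamma_n(v)=\frac{K^{-j}}{\Pi_v\big((\tfrac34-2^{-n-2})r_j(v)\big)}\le1,\qquad U_n=\sum_v\gamma_n(v)\,\Pi_v(4\rho_n(v))\,\beta_n(v).$$
The weights $\gamma_n$ increase with $n$, and $U_0\ge K^{-j}\beta_0(V)$. Let $\gamma(v)=K^{-j}/\Pi_v(\frac34r_j(v))$, which bounds them all.

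Start with $w_N=0$ and a certificate that has only errors. A polynomially large $N$ makes $U_N\le2^{-j}\Phi$. We shall prove
$$EU_n\le\frac CK\,EU_{n+1}+CK\,H_n,\tag{8}$$
where
$$H_n=\sum_v\gamma(v)\,E_d\big[\kappa_d(v)\,1\{\rho_{n+1}(v)<R_d(v)\le3r_{j+1}(v)\}\big].$$
Write $\rho=\rho_n$ and $\rho'=\rho_{n+1}$.

*Labels.* Call $v$ *flat* if $\Pi_v(4\rho'(v))\le K\,\Pi_v(\rho(v)/10)$. Draw $\xi\in[0,1]$ uniformly, and call $v$ *fresh* if it is within $\xi\rho'(v)$ of a flat point. All other points get the label "old". A point that can be fresh satisfies $\Pi_v(10\rho'(v))\le K\,\Pi_v(40\rho'(v))$.

Let $\psi_d(v)$ be the product of two linear ramps. The first rises from 0 to 1 as $R_d/\rho'$ goes from 20 to 40. The second falls from 1 to 0 as $R_d/r_{j+1}$ goes from 1 to 2. By (7), $Z(v):=E_d\psi_d(v)\ge\Pi_v(40\rho'(v))/2$.

Draw independent pairs $(d,\zeta)$, with $\zeta$ uniform in $(0,1]$. A fresh point $v$ takes as its label the scenario of the first pair with $\psi_d(v)\ge\zeta$. Pairs that no unlabelled point accepts can be skipped, so this takes polynomial time.

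Let $c(v,v')\le\rho'(v)$, and put $\delta_d=|\psi_d(v)-\psi_d(v')|$. Then $\delta_d\lesssim c(v,v')/\rho(v)$, and $\delta_d=0$ unless $R_d(v)>10\rho'(v)$. If both points are fresh, the probability that $v$ gets label $d$ and $v'$ does not is at most
$$\frac{\Pr[d]\,1\{\psi_d(v)>0\}}{Z(v)}\Big(\delta_d+\frac{E_{d'}\delta_{d'}}{Z(v)}\Big).$$
The bracket is $\lesssim Kc(v,v')/\rho(v)$. Exactly one of the two points is fresh with probability $\lesssim c(v,v')/\rho(v)$. The same estimates show that their labels differ with probability $\lesssim Kc(v,v')/\rho(v)$. For more distant pairs these bounds are immediate.

Let $w=\sigma_d$ on label $d$, and $w=w_{n+1}$ on the old label. Lemma 5.3 applies with
$$\omega_{\rm old}(v)=C\cdot1\{v\text{ is not flat}\},\qquad\omega_d(v)=CK\Pr[d]\,1\{\psi_d(v)>0\}/Z(v).$$
It gives a $\rho$-certificate for $y-w$ whose cost $\beta$ satisfies
$$E\sum_v\gamma_{n+1}(v)\,\Pi_v(\rho(v)/10)\,\beta(v)\lesssim EU_{n+1}/K+KH_n.\tag{9}$$
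For the old label we used that the point is not flat. For the other labels we used $\Pi_v(\rho(v)/10)\le2Z(v)$.

*Restoring sparsity.* For each $d$, subtract certificates to obtain one for $w-\sigma_d$, and cut its edges between different labels. The cuts add $\lesssim K\kappa_d$ to the expected cost. Apply Lemma 5.1 with radius $\rho'$ and weights
$$W_d(v)=\gamma_{n+1}(v)\,1\{\rho(v)/10<R_d(v)\le3r_{j+1}(v)\}.$$
Each part has a single label, and so has $w$-mass at most $\theta$. Let $w'_d$ be the mass dropped by Lemma 5.2.

Let $\mu_v$ be the law of $d$ conditioned on $2\rho(v)<R_d(v)\le r_{j+1}(v)$. For such $d$,
$$(w-w'_d)(B(v,\rho(v)))\le\sigma_d(B(v,2\rho(v)))<\theta.$$
Hence the vector
$$w_n(x)=w(x)-\max_{v:\ x\in B(v,\rho(v))}E_{d\sim\mu_v}\,w'_d(x)$$
is $\rho$-sparse. We add $w-w_n$ to the error of the certificate.

By (7), for $x\in B(v,\rho(v))$,
$$\mu_v(d)\le\frac{2\Pr[d]\,1\{\rho(x)/2<R_d(x)\le2r_{j+1}(x)\}}{\Pi_x(4\rho(x))}.$$
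The product of $\gamma_n(x)$ and this indicator is at most $W_d$ at every point of the part containing $x$. So the added error contributes $\lesssim E_d\langle W_d,\beta+K\kappa_d\rangle$ to $U_n$ in expectation. Together with (9), this proves (8).

*Summing over the levels.* Fix $v,d,n$. The levels $j$ counted in $H_n$ have $r_j(v)<A^{n+2}R_d(v)$ and $r_{j+1}(v)\ge R_d(v)/3$. At most one of them has $r_j(v)<R_d(v)/3$. For the others, $r_j(v)$ lies in one of $O(n+1)$ intervals $[a,4a/3)$. If $j_0$ is the first level in such an interval, then (7) gives $\gamma(v)\le K^{j_0-j}$ for each level $j$ in it.

Thus $\sum_jH_n\lesssim(n+1)\Phi$. For $K\ge2C$, iterating (8) completes Step 1.

In Case II, a point with label $d$ has $R_d(v)>0$, which forces $\sigma_d(v)=0$. So all the vectors constructed here, and in the next step, vanish.

**Step 2: aligning consecutive levels.** Suppose that $u_{j-1}$ is $\rho$-sparse for $\rho=r_{j-1}/2A$. The vector $\hat u_j-u_{j-1}$ has a $\rho$-certificate of cost at most $\hat b_j+b_{j-1}$, where $b_0=0$. By Lemmas 5.1 and 5.2, we can drop some $u'\le\hat u_j$ and ship the rest onto some $w\le u_{j-1}$. Put $u_j=w+u'$. Mass moves only within parts, so $u_j$ is $(r_j/2A)$-sparse.

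The vector $u_{j-1}-w=(u_{j-1}-u_j)+u'$ is nonnegative and $\rho$-sparse, and it has a $\rho$-certificate of cost $\lesssim\hat b_j+b_{j-1}$. The same two lemmas, with $\sigma=0$, give $\langle\rho,u_{j-1}-w\rangle\lesssim\hat b_j+b_{j-1}$.

So (P2) holds with $b_j\le C(\hat b_j+b_{j-1})$. We also add $|V|\ell_0$ to $b_1$. For large $K$ we obtain $E\sum_jK^{-j}b_j=O(\Phi)$.

**Step 3: aligning a scenario.** Fix $d$. If $R_d(v)>0$, put
$$h(v)=\min\{u_j(v):\ r_j(v)\ge R_d(v)/4,\ \ r_{j-1}(v)<R_d(v)\}.$$
Put $h(v)=0$ otherwise. The vector $h$ is $(R_d/10A)$-sparse. Indeed, the first $j$ with $r_j(z)\ge R_d(z)/2$ occurs in this minimum at every point of $B(z,R_d(z)/10A)$.

Draw $\xi\in[1/2,1]$ uniformly, and label $v$ by the $j$ with $r_{j-1}(v)<\xi R_d(v)\le r_j(v)$. Points of depth 0 get a separate label, whose errors are free. Lemma 5.3 applies to the vectors $y-u_j$, with radius $R_d$ and
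$$\omega_j(v)=C\cdot1\{r_{j-1}(v)<R_d(v)\le2r_j(v)\}.$$

At $v$, the glued vector differs from $y-h$ by at most $\sum_s|u_s(v)-u_{s-1}(v)|$, where the sum is over $R_d(v)/4\le r_{s-1}(v)<R_d(v)$. Since $\Pr[r_{j-1}(v)<R_d(v)]\le K^{1-j}$, the vector $y-h$ has an $R_d$-certificate of average cost $\lesssim\sum_jK^{1-j}b_j$.

Apply Lemmas 5.1 and 5.2 to $h-\sigma_d$ with radius $R_d/10A$, and let $h'$ be the dropped mass. Reversing the shipment moves $\sigma_d$ to a vector $\sigma_d^*\ge h-h'$. Slack at $x$ moves by at most $R_d(x)/10$, so $\sigma_d^*(B(v,2R_d(v)))\ge\theta$. The shipping cost plus $\langle R_d,h'\rangle$ is on average $\lesssim\Phi+\sum_jK^{1-j}b_j$.

If $\ell_i<R_d(v)$, then
$$\big(u_{\tau_i(v)}(v)-\sigma_d^*(v)\big)^+\le h'(v)+\sum_{s:\ \ell_i/4\le r_{s-1}(v)<R_d(v)}|u_s(v)-u_{s-1}(v)|.$$
Multiply by $\ell_i$, sum the geometric series over $i$, and use (P2). This gives (P5).

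**Step 4: refining the levels.** For $k=0,\dots,5$, let $a_k(v)$ be the least radius with $u_j(B(v,a_k(v)))\ge kq$, or $\infty$ if there is none. Let $r^{(k)}$ be the median of $r_{j-1}$, $a_k$ and $r_j$. Put $r^{(6)}=r_j$, and note that $r^{(0)}=r_{j-1}$.

Replace level $j$ by six levels with radii $r^{(1)},\dots,r^{(6)}$, all with the same $u_j$ and $b_j$. The first five get probability $K^{1-j}$. The sixth gets $K^{-j}$, or 0 if it is the final level. Then (P1), (P2) and (P5) hold, and (P4) follows from $K\ge2Q^6$.

Sparsity is inherited, since the radii do not grow. If $k\le5$ and $r^{(k-1)}(v)<r^{(k)}(v)$, then $a_{k-1}(v)\le r^{(k-1)}(v)$ and $r^{(k)}(v)\le a_k(v)$. So the open annulus between the two radii has mass less than $q$. For $k=6$ the hypothesis of the annulus bound never holds, because $5q>\theta$ gives $r^{(5)}\ge r_j/2A$. This proves (P3). ■
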